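\documentclass[12pt]{elsarticle}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\sel}{\mathrm{sel}}
\newcommand{\conv}{\mathrm{conv}}
\def\e{\mathrm e}
\def\E{\mathbb E}
\def\PP{\mathbb P}
\def\one{\mathbf 1}

\begin{document}

\begin{frontmatter}

\title{The price of combining the mean and the median}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The center of a symmetric distribution with finite variance is estimated from $n$ independent observations. The benchmark is the mean squared error of the oracle, that is, of the best convex combination of the sample mean and the sample median. It is shown that no estimator matches this oracle uniformly. Over the distributions for which the mean squared error of the mean is at most $K$ times that of the median, the minimax ratio to the oracle is equivalent to $n\tanh(n^{-1}\log K)$ as both $n$ and $K$ tend to infinity. When the restriction is removed, the ratio is exactly $n$ for every odd $n$, a value that the median attains on its own. The lower bound comes from three Laplace distributions restricted to a lattice and persists for smooth densities. The upper bound is obtained from explicit selection rules, tuned with $K$. Bounds are also given for weights of arbitrary sign.
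\end{abstract}

\end{frontmatter}

\section{Introduction}\label{intro}

We consider the estimation of the center $\theta$ of an unknown symmetric distribution with finite variance, from independent observations $X_1,\dots,X_n$. The sample mean $\bar X$ and the sample median $M$ are both unbiased, and either can be far more accurate than the other. It is thus natural to look for a single estimator which is about as good as their best combination, whatever the distribution. In this paper, we determine how closely this goal can be approached in mean squared error.\\

The question originates with Laplace, who found the combination with the smallest asymptotic variance and observed that it depends on the unknown error law, see \cite{stigler}. Data-driven choices between the mean and the median were studied in \cite{lai}, and data-driven weights in \cite{chan}. Lavancier and Rochet \cite{LR} treat the problem as the first application of their general averaging procedure, in which the weights minimize an estimate of the mean squared error. Their average is asymptotically equivalent in probability to the best fixed combination, called the oracle, at each sufficiently regular distribution. They also prove a non-asymptotic bound on the ratio of its mean squared error to that of the oracle, in terms of the accuracy of the estimated mean squared error matrix. They point out that the resulting conditions for optimality in $\mathbb L^2$ are hard to verify. Whether some estimate of this matrix, or some other procedure, keeps the ratio close to one uniformly in the distribution is not addressed.\\

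A related literature aims at more ambitious benchmarks. The Fisher information bound can be attained asymptotically without knowing the symmetric density \cite{stone}, though not uniformly \cite{klaassen}, and a finite-sample version at a prescribed confidence level is given in \cite{gupta}. The two-point testing rate is unattainable over some families of symmetric distributions \cite{compton}, whereas a weighted combination of order statistics attains it for symmetric log-concave densities \cite{wang}. The negative results among these do not concern the much more modest benchmark formed by the mean and the median. In another direction, the worst-case ratio to an oracle has been studied for estimators with unknown biases \cite{armstrong,chakraborty}. No bias is present in our problem. \\

The main objective of this paper is to compute the minimax ratio to the oracle in Laplace's problem, for convex weights and among all estimators. Suppose that the mean squared error of $\bar X$ is at most $K$ times that of $M$. We prove that the minimax ratio is
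\begin{equation}\label{intro_main}
(1+o(1))\ n\tanh\Big(\frac{\log K}{n}\Big)
\end{equation}
as $n$ and $K$ tend to infinity, at arbitrary relative speeds. The price is thus $\log K$ as long as $\log K=o(n)$, and it saturates at $n$. For $K=\infty$ and odd $n$, it equals $n$ exactly, so that no procedure has a better worst case than the median itself. To our knowledge, it was not known that this ratio is unbounded.\\

The lower bound uses three distributions only, obtained by restricting Laplace's double exponential density to a lattice. The argument is a change of measure in the spirit of the constrained risk inequality of Brown and Low \cite{brownlow}. The main work lies in the upper bound, where we show that this example is the worst one. A nearly symmetric sample whose median is much more accurate than its mean must either have tails at least as heavy as those of the example, or belong to an event which is rarer than a failure of the median.

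\bigskip

Section~\ref{construction} presents the problem, the least favorable model and the estimator. The non-asymptotic bounds and the equivalent \eqref{intro_main} are stated in Section~\ref{theory}. Section~\ref{appli} applies them to weights of arbitrary sign and to the error bound of \cite{LR}. All proofs are gathered in the Appendix.

\section{The combination problem}\label{construction}

\subsection{Oracles and minimax ratio}

Let $\mathcal P$ be the set of distributions $P$ on $\mathbb R$ that are symmetric about some $\theta=\theta(P)$ and have a variance $\sigma^2\in(0,\infty)$. For even $n$, the median $M$ is the midpoint of the two central order statistics. The mean squared error (MSE) matrix of $\mathbf T=(\bar X,M)^\top$ is written
$$\Sigma=\begin{pmatrix} a& g\\ g& b\end{pmatrix},\qquad a=\frac{\sigma^2}{n},\qquad b=\E(M-\theta)^2 .$$
We use three of the constraint sets of \cite{LR}, corresponding to selection, convex weights and weights of arbitrary sign:
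$$\Lambda_{\sel}=\{(1,0)^\top,(0,1)^\top\},\quad \Lambda_{\conv}=\Lambda_{\max}\cap[0,1]^2,\quad \Lambda_{\max}=\{\lambda:\lambda_1+\lambda_2=1\}.$$
The MSE of the oracle over $\Lambda$ is $\alpha_\Lambda=\min_{\lambda\in\Lambda}\lambda^\top\Sigma\lambda$. With obvious abbreviations, $\min(a,b)=\alpha_{\sel}\geq\alpha_{\conv}\geq\alpha_{\max}$. For $K\in[1,\infty]$, define
\begin{equation}\label{defR}
\mathcal P_n(K)=\{P\in\mathcal P:\ a\leq Kb\},\qquad R_n(\Lambda,K)=\inf_{\hat\theta}\ \sup_{P\in\mathcal P_n(K)}\frac{\E(\hat\theta-\theta)^2}{\alpha_\Lambda}.
\end{equation}
The infimum is over all measurable functions of the sample, which need not be averages and may depend on $K$. The number $K$ is the largest advantage of the median over the mean that the estimator is asked to exploit, and $\mathcal P_n(\infty)=\mathcal P$.

\subsection{A least favorable model}\label{sec:model}

To each $\tau>0$ we associate the quantities
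\begin{equation}\label{param}
q=\sqrt{1-\e^{-2\tau}},\qquad \kappa=\operatorname{artanh} q,\qquad r=\frac{1-q}{1+q}=\e^{-2\kappa},\qquad t=\sqrt{\tanh\tau}.
\end{equation}
They satisfy $t^{-2}=2q^{-2}-1$, whence $t\leq q\leq\sqrt2\,t$, and $\cosh\kappa=\e^\tau$, whence $\kappa\geq\sqrt{2\tau}$. As long as $\tau$ stays bounded, $q$, $\kappa$ and $t$ are all of the exact order $\sqrt\tau$.

For $\theta\in\{-1,0,1\}$, let $P_\theta$ be the distribution on the odd integers whose mass at $x$ is proportional to $\e^{-\kappa|x-\theta|}$. It is symmetric about $\theta$. Explicitly,
$$P_0\{\pm(2j+1)\}=\frac{1-r}{2}\,r^j\quad(j\geq0),\qquad P_{\pm1}\{\pm1+2j\}=q\,r^{|j|}\quad(j\in\mathbb Z).$$
These formulas give
\begin{equation}\label{LRatio}
\frac{dP_{\pm1}}{dP_0}(x)=1\pm q\sgn x=\e^{-\tau\pm\kappa\sgn x},\qquad \E_0|X_1|=\frac1q,\qquad \E_0X_1^2=\frac1{t^2}.
\end{equation}
In particular, the signs of the observations carry all the information on $\theta$. Under $P_{\pm1}$ the center is a lattice point, and the median equals it except on an event of probability at most $2\e^{-n\tau}$. To keep up with such accuracy, an estimator has to follow the majority sign even when the majority is narrow. It then makes an error close to $1$ under $P_0$, where the mean has MSE $1/(n\tanh\tau)$.

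\subsection{The selection procedure}\label{sec:proc}

Fix $\epsilon\in(0,1/12]$ and $K\in(1,\infty)$. Set
$$\ell=(1+\epsilon)\log K,\qquad \tau=\frac{\ell}{n},\qquad \eta=\frac{\ell^{1/4}}{\sqrt n},$$
and let $t$ be given by \eqref{param}. Denote by $\nu$ the empirical measure and by $s^2=n^{-1}\sum_i(X_i-\bar X)^2$ its variance. We call the sample \textit{balanced} if there exists $c\in\mathbb R$ such that
\begin{equation}\label{balanced}
|c-\bar X|\leq\eta s\qquad\text{and}\qquad \sup_{y\geq0}\ \big|\nu[c+y,\infty)-\nu(-\infty,c-y]\big|\leq\eta .
\end{equation}
The supremum is Butler's statistic \cite{butler} for symmetry about $c$. Consider the events
\begin{align*}
G_1&=\big\{|M-\bar X|>\sqrt{12\tau}\,s\big\},\\
G_2&=\big\{|M-\bar X|>(1+4\epsilon)\,t\,s\ \text{ and the sample is balanced}\big\},
\end{align*}
and define
\begin{equation}\label{estimator}
\hat\theta_{K,\epsilon}=\bar X\ \text{ on } G_1\cup G_2,\qquad \hat\theta_{K,\epsilon}=M\ \text{ otherwise}.
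\end{equation}
The event $G_1$ is an ordinary pre-test. The event $G_2$ lowers its threshold for samples that look symmetric about a point near their mean, and is responsible for the sharp constant.

\section{Theoretical results}\label{theory}

\subsection{Non-asymptotic bounds}

In the following, $S_n$ denotes a sum of $n$ independent uniform signs.

\begin{theorem}\label{three}
Let $\tau\geq(\log2)/n$. For every estimator $\hat\theta$, possibly randomized, and every $z>0$,
\begin{equation}\label{three_ineq}
\max_{\theta\in\{-1,0,1\}}\frac{\E_\theta(\hat\theta-\theta)^2}{\alpha_{\sel}(P_\theta)}\ \geq\ \frac{\PP(|S_n|\geq z)}{\big[(n\tanh\tau)^{-1/2}+14\,\e^{-\kappa z/2}\big]^2}.
\end{equation}
Moreover, each of the three distributions satisfies
\begin{equation}\label{member}
\frac ab\leq\frac{2\,\e^{n\tau+2\kappa\sqrt n}}{n\tanh\tau}.
\end{equation}
\end{theorem}

The bound applies to a statistician who knows that the distribution is one of these three. Letting $\tau$ grow solves the unrestricted problem.

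\begin{corollary}\label{exact}
Let $\Lambda=\Lambda_{\sel}$ or $\Lambda_{\conv}$. For all $n$ and all $P\in\mathcal P$, the median satisfies $\E(M-\theta)^2\leq n\,\alpha_\Lambda$. If $n$ is odd, then $R_n(\Lambda,\infty)=n$.
\end{corollary}

\subsection{Asymptotic study}

Write $\Psi_n(K)=n\tanh(n^{-1}\log K)$, with $\Psi_n(\infty)=n$. The procedure of Section~\ref{sec:proc} satisfies two inequalities, which hold over the whole of $\mathcal P$.

\begin{proposition}\label{upper}
For each $\epsilon\in(0,1/12]$ there exists $K_0(\epsilon)$ such that, if $K\geq K_0(\epsilon)$ and $\log K\leq n/\epsilon$, then for all $P\in\mathcal P$,
\begin{align}
\E(\hat\theta_{K,\epsilon}-\theta)^2&\leq(1+12\epsilon)\,\Psi_n(K)\,a,\label{up1}\\
\E(\hat\theta_{K,\epsilon}-\theta)^2&\leq5\epsilon^{-2}\,b+3a/K.\label{up2}
\end{align}
\end{proposition}

Together with Theorem~\ref{three}, this leads to our main result.

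\begin{theorem}\label{main}
Let $\Lambda=\Lambda_{\sel}$ or $\Lambda_{\conv}$. As $\min(n,K)\to\infty$,
$$R_n(\Lambda,K)=(1+o(1))\ n\tanh\Big(\frac{\log K}{n}\Big).$$
This statement and Corollary~\ref{exact} remain true if the supremum in \eqref{defR} is restricted to distributions with a positive $C^\infty$ density and moments of all orders.
\end{theorem}

We make three observations.

\begin{itemize}
\item For a large fixed $K$, the minimax ratio stays of order $\log K$ as $n\to\infty$. Hence the optimality in quadratic loss discussed in \cite[Section~3.2]{LR} has no uniform version over $\mathcal P_n(K)$, although only two unbiased estimators are combined. This is compatible with the pointwise results of \cite{LR}, because the least favorable distributions depend on $n$.

\item The estimator \eqref{estimator} always returns one of the two initial estimators. To first order, intermediate weights therefore bring nothing in the worst case, however useful they are at a fixed regular distribution.

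\item The theorem identifies the leading term only. We have not optimized $K_0(\epsilon)$, and we make no claim on the performance of \eqref{estimator} for moderate $K$.
\end{itemize}

\section{Applications}\label{appli}

\subsection{Averaging with weights of arbitrary sign}

Laplace's combination, like that of \cite[Section~4.1]{LR}, allows negative weights. Since $\alpha_{\max}\leq\alpha_{\conv}$, all the lower bounds above hold for $\Lambda_{\max}$. Their order is still the right one if the distribution is kept away from the two-point laws, for which $|X_1-\theta|$ is constant. Without such a condition, the price can be of larger order.

\begin{proposition}\label{affine}
\begin{itemize}
\item[(i)] Fix $v\in(0,1/2)$ and restrict the supremum in \eqref{defR} to distributions with $\var|X_1-\theta|\geq v\sigma^2$. For $n$ and $K$ large enough, the minimax ratio for $\Lambda_{\max}$ lies between two positive multiples of $\min(\log K,n)$, with constants depending only on $v$.
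\item[(ii)] For all large odd $n$, $R_n(\Lambda_{\max},\infty)\geq\frac15\,n\log n$.
\end{itemize}
\end{proposition}

We do not know whether the order $n\log n$ in (ii) is sharp.

\subsection{Estimating the MSE matrix}

Let $\Lambda=\Lambda_{\conv}$ or $\Lambda_{\max}$, and let $\hat\Sigma$ be a symmetric positive definite matrix computed from the sample. Its accuracy is measured in \cite{LR} by
$$\delta=\sup_{\lambda\in\Lambda}\ \max\left\{\Big|1-\frac{\lambda^\top\hat\Sigma\lambda}{\lambda^\top\Sigma\lambda}\Big|,\ \Big|1-\frac{\lambda^\top\Sigma\lambda}{\lambda^\top\hat\Sigma\lambda}\Big|\right\}.$$
Put $D=\E\big[(2\delta+\delta^2)\,\Vert\Sigma^{-1/2}(\mathbf T-\theta\one)\Vert^2\big]$. After optimization of its free parameter, Corollary~3.2 of \cite{LR} states that, for non-singular $\Sigma$, the average whose weights minimize $\lambda^\top\hat\Sigma\lambda$ over $\Lambda$ has MSE at most $(1+\sqrt D)^2\alpha_\Lambda$. Our results show that the remainder $D$ cannot be made uniformly small.

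\begin{corollary}\label{sigma}
Let $n\geq3$. For every choice of $\hat\Sigma$,
$$\sup_{P\in\mathcal P_n(K)}D\geq(1-o(1))\,\Psi_n(K)\qquad\text{as }\min(n,K)\to\infty,$$
and $\sup_{P\in\mathcal P}D\geq(\sqrt n-1)^2$ if $n$ is odd.
\end{corollary}

\section{Appendix}

We write $\Vert\cdot\Vert_2$ for the $\mathbb L^2$ norm. Since $\PP(S_n=0)\leq1/2$ and $\PP(|S_n|>2\sqrt n)\leq1/4$, symmetry gives
\begin{equation}\label{eighth}
\PP(0<S_n\leq2\sqrt n)\geq1/8 .
\end{equation}
The first lemma collects classical facts. The bound $b\leq\sigma^2$ is due to Yang \cite{yang}.

\begin{lemma}\label{basic}
For all $P\in\mathcal P$, we have $0<b\leq na$ and $g\geq b/n$. Consequently,
$$\alpha_{\conv}\geq\frac bn\qquad\text{and}\qquad\frac1{\alpha_{\conv}}\leq\frac1a+\frac1b .$$
\end{lemma}

\noindent\textit{Proof.} Take $\theta=0$. All observations are positive with positive probability, so $b>0$. Let $n=2m-1$, $x\geq0$ and $p=\PP(X_1>x)\leq1/2$. Then $\PP(M>x)=h(p)$, where $h(p)$ is the probability that a binomial $(n,p)$ variable is at least $m$. The derivative of $h$ is proportional to $(p(1-p))^{m-1}$, so $h$ is convex on $[0,1/2]$. As $h(0)=0$ and $h(1/2)=1/2$, we get $h(p)\leq p$, and thus $b\leq\sigma^2$. For even $n$, $M$ is the average of the $n$ leave-one-out medians, and the same bound follows by convexity.

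The order statistics and $M$ are non-decreasing functions of independent variables, so their covariances are non-negative \cite{esary}. Keeping only the central terms in $g=n^{-1}\sum_i\operatorname{Cov}(X_{(i)},M)$ gives $g\geq b/n$. All entries of $\Sigma$ are therefore at least $b/n$, and so is $\alpha_{\conv}$. Finally, $g\geq0$ implies $\alpha_{\conv}\geq\min_x\{x^2a+(1-x)^2b\}=ab/(a+b)$.\qed

\subsubsection*{Proof of Theorem \ref{three}.}

\noindent Put $\Delta=\e^{-n\tau}\leq1/2$ and $S=\sum_i\sgn X_i$, and let $a_\theta,b_\theta$ denote the values of $a,b$ under $P_\theta$. Under $P_0$, $S$ is distributed as $S_n$. By \eqref{LRatio}, the likelihood ratio of the sample under $P_{\pm1}$ with respect to $P_0$ is $\Delta\e^{\pm\kappa S}$. Also $\E_{\pm1}X_1^2=\E_0X_1^2$, so that $a_{\pm1}\leq a_0=1/(n\tanh\tau)$.

We first bound $b_1=b_{-1}$ from above. For an integer $j\geq1$, the event $|M-1|>2j-2$ requires at least $n/2$ observations in one of the half-lines $[1+2j,\infty)$ and $(-\infty,1-2j]$. Each has $P_1$-probability $p_j=r^j/(1+r)<1/2$, and the Chernoff bound gives
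$$\PP_1(|M-1|>2j-2)\leq2\big(4p_j(1-p_j)\big)^{n/2}.$$
The function $f(j)=\log(4p_j(1-p_j))$ is concave in the real variable $j\geq0$. It vanishes at the point $j_0\in(0,1)$ where $p_{j_0}=1/2$, and $f(1)=-2\tau$. For $j\geq1$, it follows that $f(j)\leq-2\tau(j-j_0)/(1-j_0)\leq-2\tau j$. Hence
$$b_1\leq\sum_{j\geq1}(2j)^2\cdot2\Delta^j\leq96\,\Delta .$$

Let $R$ be the left-hand side of \eqref{three_ineq}. The risks under $P_{\pm1}$ are at most $96R\Delta$, which reads $\E_0[(\hat\theta\mp1)^2\e^{\pm\kappa S}]\leq96R$. Adding the contributions of $\{S\geq z\}$ and $\{S\leq-z\}$,
$$\E_0\big[(\hat\theta-\sgn S)^2\,\one_{\{|S|\geq z\}}\big]\leq192\,R\,\e^{-\kappa z}.$$
Since $\E_0\hat\theta^2\leq Ra_0$, the triangle inequality yields
$$\PP_0(|S|\geq z)^{1/2}\leq\sqrt{Ra_0}+14\sqrt R\,\e^{-\kappa z/2},$$
which is \eqref{three_ineq}.

If $S<0$ then $M\leq-1$, so \eqref{eighth} gives
$$b_1\geq4\,\PP_1(S<0)=4\Delta\,\E_0\big[\e^{\kappa S}\one_{\{S<0\}}\big]\geq\tfrac12\,\Delta\,\e^{-2\kappa\sqrt n}.$$
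Moreover $b_0\geq\PP_0(S\neq0)\geq1/2$. This proves \eqref{member}.\qed

\subsubsection*{Proof of Corollary \ref{exact}.}

\noindent The bound for the median is contained in Lemma~\ref{basic}. If $n$ is odd, then $|S_n|\geq1$, and for $z=1$ the right-hand side of \eqref{three_ineq} tends to $n$ as $\tau\to\infty$.\qed

\bigskip

The upper bound rests on two lemmas, in which $q,\kappa,r,t$ are linked by \eqref{param}. The first is deterministic. It composes the reflections about $0$ and about $c$ into a translation by $2c$, along which the tails decay at most geometrically.

\begin{lemma}\label{reflect}
Let $\nu$ be a probability measure on $\mathbb R$, and let $c>0$, $\epsilon\in(0,1)$ and $\gamma=(\epsilon/18)^2$. Assume that
\begin{itemize}
\item[(a)] $|\nu[c+y,\infty)-\nu(-\infty,c-y]|\leq\gamma q$ for all $y\geq0$,
\item[(b)] $\nu(-\infty,\epsilon c]\geq1/2$,
\item[(c)] $\nu(-\infty,-x]\geq r\,\nu[x,\infty)-\gamma q$ for all $x\geq c$.
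\end{itemize}
Then $\int(x-c)^2\,d\nu(x)\geq(1-\epsilon)^3c^2/t^2$.
\end{lemma}

\noindent\textit{Proof.} For $j\geq0$, let $y_j=(2j+1-\epsilon)c$ and $h_j=\nu(-\infty,c-y_j]$. By (b), $h_0\geq1/2$. Since $c-y_{j+1}=-(c+y_j)$, conditions (c) and (a) give
$$h_{j+1}\geq r\,\nu[c+y_j,\infty)-\gamma q\geq rh_j-2\gamma q .$$
As $1-r\geq q$, we obtain $h_j\geq r^j/2-2\gamma$. Using (a) once more,
$$\nu\{x:|x-c|\geq y_j\}\geq\max(r^j-5\gamma,0)\geq r^j-\sqrt{5\gamma}\,r^{j/2}.$$
Let $w_0=1$ and $w_j=8j$ for $j\geq1$, so that $w_0+\dots+w_j=(2j+1)^2$. Because $y_j\geq(1-\epsilon)(2j+1)c$,
$$\int(x-c)^2d\nu(x)\geq(1-\epsilon)^2c^2\sum_{j\geq0}w_j\big(r^j-\sqrt{5\gamma}\,r^{j/2}\big).$$
Now $\sum_jw_jr^j=1+8r/(1-r)^2=2q^{-2}-1=t^{-2}$. Replacing $r$ by $\sqrt r$ in this identity replaces $q=\tanh\kappa$ by $\tanh(\kappa/2)\geq q/2$, so $\sum_jw_jr^{j/2}\leq8q^{-2}\leq8t^{-2}$. The result follows from $8\sqrt{5\gamma}\leq\epsilon$.\qed

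\bigskip

The second lemma shows that a violation of (c), when about half of the sample lies to the right of a level $u$, is rare compared with the event $M\geq u$.

\begin{lemma}\label{tilt}
Let $P$ be symmetric about $0$, let $\gamma,\eta>0$, and let $u>0$ satisfy $P[u,\infty)\geq(1-q)/2$. Denote by $E_u$ the event that the empirical measure $\nu$ satisfies
$$\nu[u,\infty)\geq\frac{1-\eta}2\qquad\text{and}\qquad\sup_{x\geq u}\big\{r\,\nu[x,\infty)-\nu(-\infty,-x]\big\}>\gamma q .$$
Then
$$\PP(E_u)\leq16\,\exp\big(\kappa\eta n+2\kappa\sqrt n-\tfrac12\gamma^2q^2n\big)\ \PP(M\geq u).$$
\end{lemma}

\noindent\textit{Proof.} By symmetry, $P[u,\infty)=(1-q')/2$ for some $q'\in[0,q]$. Let $\xi(x)=1$ for $x\geq u$ and $\xi(x)=-1$ otherwise, and define the probability measure $d\tilde P=dP/(1-q'\xi)$. Under $\tilde P$, the sum $S=\sum_i\xi(X_i)$ is distributed as $S_n$. The likelihood ratio of the sample under $P$ with respect to $\tilde P$ is $\Delta'\e^{-\kappa'S}$, where $\Delta'=(1-q'^2)^{n/2}$ and $\kappa'=\operatorname{artanh}q'\in[0,\kappa]$. As $S>0$ implies $M\geq u$, \eqref{eighth} gives
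\begin{equation}\label{medfail}
\PP(M\geq u)\geq\tfrac18\,\Delta'\,\e^{-2\kappa\sqrt n}.
\end{equation}
For $x\geq u$, the symmetry of $P$ yields
$$\tilde P(-\infty,-x]=\frac{1-q'}{1+q'}\,\tilde P[x,\infty)\geq r\,\tilde P[x,\infty).$$
On $E_u$, the measures $\nu$ and $\tilde P$ thus differ by more than $\gamma q/2$ on some half-line. By the Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart}, a deviation larger than $y$ has $\tilde P$-probability at most $2\e^{-2ny^2}$. Since also $S\geq-\eta n$ on $E_u$,
$$\PP(E_u)\leq\Delta'\,\e^{\kappa\eta n}\cdot2\,\e^{-\gamma^2q^2n/2}.$$
It remains to compare with \eqref{medfail}.\qed

\subsubsection*{Proof of Proposition \ref{upper}.}

\noindent The estimator $\hat\theta=\hat\theta_{K,\epsilon}$ is translation equivariant, so we take $\theta=0$. All limits and orders below refer to $K\to\infty$ with $\epsilon$ fixed, and are uniform in $P$ and in $n\geq\epsilon\log K$. As $\tau$ is bounded, $nq^2$, $n\kappa^2$ and $nt^2$ are of the exact order $\ell$, while $\eta=\sqrt\tau\,\ell^{-1/4}$ and $\kappa\eta n=O(\ell^{3/4})$. With $\gamma=(\epsilon/18)^2$, we may therefore assume that
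\begin{equation}\label{etasmall}
\eta\leq\gamma q\leq\epsilon t/2\leq\epsilon/2 .
\end{equation}
Let $\rho^2=n^{-1}\sum_iX_i^2=s^2+\bar X^2$, so that $\E\rho^2=\sigma^2$. Conditionally on $|X_1|,\dots,|X_n|$, the signs of the non-zero observations are independent and uniform.

\medskip

\noindent\textit{Step 1: comparison with the mean.} We try $c=0$ in \eqref{balanced}, working conditionally on the absolute values. If $|\bar X|>\eta s$, then $\bar X^2>\eta^2\rho^2/2$, which has probability at most $2/(n\eta^2)$ by Markov's inequality. The differences in the second condition are $1/n$ times partial sums of the signs, taken in decreasing order of $|X_i|$. By Kolmogorov's maximal inequality, this condition fails with probability at most $1/(n\eta^2)$. The event $N$ that the sample is not balanced has thus conditional probability at most $3\ell^{-1/2}$. By construction,
$$|\hat\theta-\bar X|\leq(1+4\epsilon)\,t\rho+\sqrt{12\tau}\,\rho\,\one_N ,$$
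so that
$$\Vert\hat\theta\Vert_2\leq\sqrt a\,\big(1+(1+4\epsilon)\,t\sqrt n+6\,\ell^{1/4}\big)=\sqrt a\,(1+4\epsilon+o(1))\,t\sqrt n .$$
The concavity of $\tanh$ gives $nt^2\leq(1+\epsilon)\Psi_n(K)$. Since $(1+4\epsilon)^2(1+\epsilon)<1+12\epsilon$ for $\epsilon\leq1/12$, \eqref{up1} follows.

\medskip

\noindent\textit{Step 2: reduction of \eqref{up2} to one event.} Let $H=\{|M|<\epsilon|\bar X|/2\}$ and $F=\{\bar X^2>4\tau\rho^2\}$. We have
$$\hat\theta^2\leq4\epsilon^{-2}M^2+\bar X^2\,\one_{(G_1\cup G_2)\cap H}.$$
The median minimizes the sum of absolute deviations, so $|M-\bar X|\leq s$, and $G_1$ is empty unless $12\tau<1$. On $G_1\cap H$ we have $12\tau s^2<2\bar X^2$, hence $12\tau\rho^2<3\bar X^2$. Thus $G_1\cap H\subset F$. Setting $B=G_2\cap H\cap\{\bar X>0\}$ and using the symmetry of $P$, we get
\begin{equation}\label{split}
\E\hat\theta^2\leq4\epsilon^{-2}b+\E[\bar X^2\one_F]+2\,\E[\bar X^2\one_{B\setminus F}].
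\end{equation}
Conditionally on the absolute values, Hoeffding's inequality bounds the probability of $n\bar X^2>y\rho^2$ by $2\e^{-y/2}$. Integrating this bound, we obtain for large $K$
\begin{equation}\label{Fbound}
\E[\bar X^2\one_F]\leq(8\ell+4)\,\e^{-2\ell}\,a\leq a/K .
\end{equation}

\medskip

\noindent\textit{Step 3: the shape of the sample on $B$.} Assume that $B$ occurs and let $c$ satisfy \eqref{balanced}. The definitions of $G_2$ and $H$ give
\begin{equation}\label{ssmall}
(1+4\epsilon)\,ts<(1+\epsilon/2)\,\bar X .
\end{equation}
In particular $ts\leq\bar X$, and \eqref{etasmall} yields $c\geq(1-\epsilon/2)\bar X>\bar X/2$. It follows that $M<\epsilon c$, so the empirical measure satisfies conditions (a) and (b) of Lemma~\ref{reflect}. If it also satisfied (c), we would have
$$(1+\epsilon/2)^2s^2\geq s^2+(c-\bar X)^2=\int(x-c)^2d\nu(x)\geq(1-\epsilon)^3(1-\epsilon/2)^2\,\frac{\bar X^2}{t^2}.$$
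With \eqref{ssmall}, this would imply
$$1>(1+4\epsilon)(1-\epsilon)^{3/2}(1-\epsilon/2)^3\geq(1+4\epsilon)(1-3\epsilon),$$
which is false for $\epsilon\leq1/12$. So (c) fails at some $x\geq c$. Furthermore, taking $y=0$ in \eqref{balanced} gives $\nu[c,\infty)\geq(1-\eta)/2$. We have shown that, on $B$,
\begin{equation}\label{onB}
\nu(\bar X/2,\infty)\geq\frac{1-\eta}2\qquad\text{and}\qquad E_u\text{ occurs for all }u\in(0,\bar X/2].
\end{equation}

\medskip

\noindent\textit{Step 4: the contribution of $B$.} Let $u_0=\inf\{x\geq0:P(x,\infty)\leq(1-q)/2\}$. Then $P(u_0,\infty)\leq(1-q)/2$, while $P[u,\infty)\geq(1-q)/2$ for $0<u\leq u_0$.

The exponent in Lemma~\ref{tilt} is $O(\ell^{3/4})-\gamma^2q^2n/2$, which tends to $-\infty$. For large $K$, we thus have $\PP(E_u)\leq\PP(M\geq u)$ for all $u\in(0,u_0]$. On $B\cap\{\bar X\leq2u_0\}$, we apply \eqref{onB} to the number $u=2^j$, $j\in\mathbb Z$, such that $2u\leq\bar X<4u$. This gives
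\begin{equation}\label{near}
\E\big[\bar X^2\one_{B\cap\{\bar X\leq2u_0\}}\big]\leq16\sum_{j\in\mathbb Z}4^j\,\PP(M\geq2^j)\leq\frac{64}3\,\E\big[M^2\one_{\{M>0\}}\big]\leq11\,b .
\end{equation}

Finally, let $\xi_i=1$ if $X_i>u_0$ and $\xi_i=-1$ otherwise. Then
$$\E\,\e^{\kappa\xi_i}\leq\frac{1-q}2\,\e^\kappa+\frac{1+q}2\,\e^{-\kappa}=\e^{-\tau}.$$
On $(B\setminus F)\cap\{\bar X>2u_0\}$, we have $\bar X^2\leq4\tau\rho^2$ and, by \eqref{onB}, $\sum_i\xi_i\geq-\eta n$. Since the observations are independent and identically distributed,
\begin{align}
\E\big[\bar X^2\one_{(B\setminus F)\cap\{\bar X>2u_0\}}\big]&\leq4\tau\,\e^{\kappa\eta n}\,\E\big[X_1^2\,\e^{\kappa\sum_i\xi_i}\big]\nonumber\\
&\leq4\ell a\,\e^{\kappa\eta n+\kappa-(n-1)\tau}=a\,\e^{-\ell+o(\ell)}.\label{far}
\end{align}
This is at most $a/K$ for large $K$. Inserting \eqref{Fbound}, \eqref{near} and \eqref{far} in \eqref{split} gives $\E\hat\theta^2\leq(4\epsilon^{-2}+22)b+3a/K$, which implies \eqref{up2}.\qed

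\subsubsection*{Proof of Theorem \ref{main}.}

\noindent Fix $\epsilon\in(0,1/12]$, and note that $\Psi_n(K)\to\infty$. It suffices to prove the upper bound for $\Lambda_{\conv}$ and the lower bound for $\Lambda_{\sel}$, up to factors that tend to $1$ as $\epsilon\to0$.

If $\log K>n/\epsilon$, the median has a ratio at most $n\leq\Psi_n(K)/\tanh(1/\epsilon)$. Otherwise, Lemma~\ref{basic} and Proposition~\ref{upper} give, for $P\in\mathcal P_n(K)$,
\begin{equation}\label{harm}
\frac{\E(\hat\theta_{K,\epsilon}-\theta)^2}{\alpha_{\conv}}\leq\Big(\frac1a+\frac1b\Big)\E(\hat\theta_{K,\epsilon}-\theta)^2\leq(1+12\epsilon)\Psi_n(K)+5\epsilon^{-2}+3 .
\end{equation}

For the lower bound, apply Theorem~\ref{three} with
$$\tau=\min\Big\{\frac{(1-\epsilon)\log K}n,\ \frac1\epsilon\Big\},\qquad z=\sqrt n\,(n\tau)^{-1/4}.$$
Then $n\tau\to\infty$ and $\kappa\sqrt n=O(\sqrt{n\tau})$. By \eqref{member}, the three distributions eventually satisfy $a<Kb$. The central limit theorem gives $\PP(|S_n|\geq z)\to1$, and $\kappa z\geq(n\tau)^{1/4}$. The right-hand side of \eqref{three_ineq} is therefore $(1-o(1))\,n\tanh\tau$. By concavity, $n\tanh\tau\geq\min\{1-\epsilon,\tanh(1/\epsilon)\}\,\Psi_n(K)$.

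For the last assertion, fix $n$ and $\tau$, and let $P_\theta^h$ be the convolution of $P_\theta$ with $\mathcal N(0,h^2)$. It is symmetric about $\theta$ and has a positive $C^\infty$ density and moments of all orders. A sample from $P_\theta^h$ can be written $(X_i+hZ_i)_{i\leq n}$ with standard Gaussian $Z_i$, and its median differs from $M$ by at most $h\max_i|Z_i|$. Hence $a$ and $b$ converge to their values under $P_\theta$ as $h\to0$, and the strict inequality $a<Kb$ is preserved for small $h$. An estimator applied to the perturbed sample is a randomized estimator in the lattice model, so \eqref{three_ineq} holds for the $P_\theta^h$ up to a factor that tends to $1$ as $h\to0$. Both lower bounds follow, and the upper bounds are unaffected by the restriction.\qed

\subsubsection*{Proof of Proposition \ref{affine}.}

\noindent (i) Take $\theta=0$ and $n\geq3$. Write $X_i=Q(U_i)$, where $Q$ is the quantile function and the $U_i$ are uniform on $(0,1)$. Let $U^-\leq U^+$ be their central order statistics, which coincide for odd $n$. Given $U^-$ and $U^+$, the median is fixed. The other $U_i$ form two independent samples of size $k=\lfloor(n-1)/2\rfloor\geq n/4$, uniform on $(0,U^-)$ and $(U^+,1)$.

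With probability at least $1/2$, one of these intervals contains $(0,1/2)$ or $(1/2,1)$. The variance of $Q$ on that interval is then at least half of its variance on $(1/2,1)$, which equals $\var|X_1|$. Therefore
$$a-\frac{g^2}b=\min_{\beta}\E(\bar X-\beta M)^2\geq\E\var(\bar X\,|\,U^-,U^+)\geq\frac{k\,v\sigma^2}{4n^2}\geq\frac{va}{16}.$$
As $g\geq0$, we deduce
$$\alpha_{\max}=\frac{ab-g^2}{a+b-2g}\geq\frac v{16}\cdot\frac{ab}{a+b}.$$
The upper bound follows from the second inequality in \eqref{harm}, with $\epsilon=1/12$, if $\log K\leq12n$. Otherwise the median has a ratio at most $16(n+1)/v$.

By \eqref{LRatio}, the ratio $\var|X_1-\theta|/\sigma^2$ equals $(1-q^2)/(2-q^2)$ under $P_0$ and $(1+q^2)/2$ under $P_{\pm1}$. Both are at least $v$ when $\tau\leq\tau_v$, for some $\tau_v>0$. The lower bound is then obtained as in the proof of Theorem~\ref{main}, with $\tau=\min\{(\log K)/(2n),\tau_v\}$.

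\medskip

\noindent (ii) Let $\hat\theta$ have a finite worst-case ratio over $\mathcal P$. We first show that it has the exact fit property of robust statistics: if more than half of the entries of a sample $x$ equal $x_0$, then $\hat\theta(x)=x_0$. Let $k<n/2$ be the number of other entries. Let $\mu\in\mathcal P$ be finitely supported and symmetric about $x_0$, with an atom at each entry of $x$. Under $(1-p)\delta_{x_0}+p\mu$, as $p\to0$, the sample $x$ has a probability of order $p^k$, whereas $\alpha_{\max}\leq b=O(p^{n/2})$. This forces $\hat\theta(x)=x_0$.

Now let $U_1,\dots,U_n$ be independent and uniform on $(-1,1)$, with median $V$. Set $Z=\sqrt n\,V$, $S=\sum_i\sgn U_i$ and $d^2=\frac12\log n$. Let $X_i$ be the projection of $\sqrt n\,U_i/d$ on $[-1,1]$, whose law is symmetric about $0$. If $|Z|>d$, a majority of the $X_i$ equal $\sgn Z$. Hence
$$\E\hat\theta^2\geq\pi_n:=\PP(|Z|>d).$$
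The density of $Z$ is $C_n(1-x^2/n)^{(n-1)/2}$ on $(-\sqrt n,\sqrt n)$, with $C_n\to(2\pi)^{-1/2}$. Integrating over $[d,d+1]$ gives $\pi_n\geq n^{-1/4-o(1)}$. The logarithmic derivative of this density is at most $-d$ for $x\geq d\geq1$, so that $\PP(|Z|>d+y)\leq\pi_n\e^{-dy}$ and
$$\E(Z-dM)^2=\E(|Z|-d)_+^2\leq2\pi_n/d^2 .$$
Next, $\E(\sqrt n\,\bar X-S/\sqrt n)^2=\E(X_1-\sgn U_1)^2\leq d/\sqrt n$. For $x>0$, we have $\E[S\,|\,V=x]=1+(n-1)x/(1+x)$. Since $\E V^2=1/(n+2)$ and $\E|V|^3=O(n^{-3/2})$, this gives
$$\E[SV]\geq(n-1)\,\E\big[V^2-|V|^3\big]=1-O(n^{-1/2}),$$
and so $\E(S/\sqrt n-Z)^2=O(n^{-1/2})$. By the triangle inequality,
$$\E(\sqrt n\,\bar X-dM)^2\leq(2+o(1))\,\pi_n/d^2 .$$
The weights of $(\sqrt n\,\bar X-dM)/(\sqrt n-d)$ sum to one, whence $\alpha_{\max}\leq(2+o(1))\pi_n/(nd^2)$. The ratio of $\hat\theta$ is thus at least $(1/4-o(1))\,n\log n$.\qed

\subsubsection*{Proof of Corollary \ref{sigma}.}

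\noindent Take $\theta=0$ and a point $x>0$ in the support of $P$. If $\Sigma$ were singular, we would have $\bar X=\beta M$ almost surely for some $\beta$, and by continuity on the whole support of the sample. The samples $(x,\dots,x)$ and $(-x,x,\dots,x)$ would give $\beta=1$ and $\beta=1-2/n$. So $\Sigma$ is non-singular, and the bound of \cite{LR} yields
$$R_n(\Lambda_{\conv},K)\leq R_n(\Lambda,K)\leq\sup_{P\in\mathcal P_n(K)}(1+\sqrt D)^2 .$$
We conclude by Theorem~\ref{main} and Corollary~\ref{exact}.\qed

\begin{thebibliography}{10}

\bibitem{armstrong}
{\sc Armstrong, T.~B., Kline, P., and Sun, L.}
\newblock Adapting to misspecification.
\newblock arXiv:2305.14265, 2023.

\bibitem{brownlow}
{\sc Brown, L.~D., and Low, M.~G.}
\newblock A constrained risk inequality with applications to nonparametric functional estimation.
\newblock {\em Ann. Statist. 24\/} (1996), 2524--2535.

\bibitem{butler}
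{\sc Butler, C.~C.}
\newblock A test for symmetry using the sample distribution function.
\newblock {\em Ann. Math. Statist. 40\/} (1969), 2209--2210.

\bibitem{chakraborty}
{\sc Chakraborty, A., and Maity, S.}
\newblock The statistical cost of adaptation in multi-source transfer learning.
\newblock arXiv:2605.09471, 2026.

\bibitem{chan}
{\sc Chan, Y.~M., and He, X.}
\newblock A simple and competitive estimator of location.
\newblock {\em Statist. Probab. Lett. 19\/} (1994), 137--142.

\bibitem{compton}
{\sc Compton, S., and Valiant, G.}
\newblock Attainability of two-point testing rates for finite-sample location estimation.
\newblock arXiv:2502.05730, 2025.

\bibitem{esary}
{\sc Esary, J.~D., Proschan, F., and Walkup, D.~W.}
\newblock Association of random variables, with applications.
\newblock {\em Ann. Math. Statist. 38\/} (1967), 1466--1474.

\bibitem{gupta}
{\sc Gupta, S., Lee, J. C.~H., and Price, E.}
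\newblock Finite-sample symmetric mean estimation with {F}isher information rate.
\newblock arXiv:2306.16573, 2023.

\bibitem{klaassen}
{\sc Klaassen, C. A.~J.}
\newblock Nonuniformity of the convergence of location estimators.
\newblock In {\em Proceedings of the Second Prague Symposium on Asymptotic Statistics}. North-Holland, Amsterdam, 1979.

\bibitem{lai}
{\sc Lai, T.~L., Robbins, H., and Yu, K.~F.}
\newblock Adaptive choice of mean or median in estimating the center of a symmetric distribution.
\newblock {\em Proc. Natl. Acad. Sci. USA 80\/} (1983), 5803--5806.

\bibitem{LR}
{\sc Lavancier, F., and Rochet, P.}
\newblock A general procedure to combine estimators.
\newblock {\em Comput. Statist. Data Anal. 94\/} (2016), 175--192. arXiv:1401.6371.

\bibitem{massart}
{\sc Massart, P.}
\newblock The tight constant in the {D}voretzky--{K}iefer--{W}olfowitz inequality.
\newblock {\em Ann. Probab. 18\/} (1990), 1269--1283.

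\bibitem{stigler}
{\sc Stigler, S.~M.}
\newblock Laplace, {F}isher, and the discovery of the concept of sufficiency.
\newblock {\em Biometrika 60\/} (1973), 439--445.

\bibitem{stone}
{\sc Stone, C.~J.}
\newblock Adaptive maximum likelihood estimators of a location parameter.
\newblock {\em Ann. Statist. 3\/} (1975), 267--284.

\bibitem{wang}
{\sc Wang, Q., and Gao, C.}
\newblock Instance-optimal adaptive location estimation via multiscale mid-summaries.
\newblock arXiv:2609.20749, 2026.

\bibitem{yang}
{\sc Yang, H.}
\newblock On the variances of median and some other order statistics.
\newblock {\em Bull. Inst. Math. Acad. Sinica 10\/} (1982), 197--204.

\end{thebibliography}

\end{document}
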